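# A short proof of optimal aggregation by empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Lecué and Mendelson showed that empirical minimization in the convex hull of a finite class is a suboptimal aggregation method, and that it becomes optimal once the class is pruned using the data. We give short, self-contained proofs of both facts. Optimality follows from an exponential moment estimate and a comparison with one midpoint, with explicit constants and with or without sample splitting. Suboptimality reduces to a computation for a histogram.

**Mathematics Subject Classification** 62G08 · 62C12

## 1 Introduction

In this note we give an elementary proof of the main theorem of Lecué and Mendelson [6], which asserts the optimality of their two-step aggregation procedure. We then do the same for the lower bound that accompanies it.

We begin with the setting. Let $(X,Y)$ be a random pair in $\Omega\times\mathbb R$ with law $\nu$, let $\mu$ be the law of $X$, and let $Z_i=(X_i,Y_i)$ be independent copies of $(X,Y)$. Let $F$ be a class of $M$ functions on $\Omega$, and suppose that $Y$ and the members of $F$ are bounded by $b$. Given a loss $\ell$, the risk and the empirical risk of a function $h$ are
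$$R(h)=\int\ell(h(\omega),y)\,d\nu(\omega,y),\qquad R_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).$$
An aggregation procedure uses the data to produce a function whose risk exceeds $\min_{f\in F}R(f)$ by as little as possible. For the squared loss, the best possible order of this excess is $(\log M)/n$ [11].

Massart asked whether minimizing $R_n$ over $\operatorname{conv}(F)$ attains this rate. The first result of [6] is that it does not.

**Theorem A** *There are absolute constants $c_1,c_2>0$ with the following property. For every $n\ge1$ there are a class $F$ of $\lceil3\sqrt n\rceil$ functions and a target $Y$, all bounded by $1$, such that for the squared loss, with probability at least $1-\exp(-c_1\sqrt n)$, every minimizer $\hat h$ of $R_n$ in $\operatorname{conv}(F)$ satisfies*
$$R(\hat h)\ge\min_{f\in F}R(f)+\frac{c_2}{\sqrt n}.$$

The remedy proposed in [6] uses two samples, $D_1=(Z_i)_{i=1}^n$ and $D_2=(Z_i)_{i=n+1}^{2n}$. Fix $x>0$ and put
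$$\alpha=\sqrt{\frac{x+\log M}{n}},\qquad \|h\|_n^2=\frac1n\sum_{i=1}^nh^2(X_i).$$
Let $\hat f$ minimize $R_n$ in $F$, and retain the functions in
$$\hat F_1=\Big\{f\in F:\ R_n(f)\le R_n(\hat f)+C_1\alpha\max\{\|f-\hat f\|_n,\alpha\}\Big\}.\tag{1.1}$$
The aggregate $\tilde f$ is any minimizer in $\operatorname{conv}(\hat F_1)$ of the empirical risk computed on $D_2$. The main result of [6] (Theorems B and 4.2 there) is as follows.

**Theorem B** *Let $\ell$ be Lipschitz and strongly convex, in the sense of Assumption 4.1 below. There are a constant $C_1$, depending only on $b$ and the Lipschitz constant of $\ell$, and a constant $c$, depending only on $b$ and $\ell$, such that for every $x>0$, with probability at least $1-2e^{-x}$,*
$$R(\tilde f)\le\min_{f\in F}R(f)+c\,(1+x)\frac{\log M}{n}.$$

The proof in [6] bounds the expected supremum of the excess loss process using symmetrization, contraction, an entropy integral, a passage to Gaussian averages and Slepian's lemma. It then applies Talagrand's concentration inequality. Separate Bernstein estimates compare empirical and true distances in both directions and bound the true risk of every element of $\hat F_1$.

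Our proof keeps only symmetrization and contraction, and proves both in a few lines. It compares distances in one direction only, and needs no preliminary bound on the risks in $\hat F_1$. It also never conditions on $D_1$, so it shows that the sample need not be split. The error we obtain is of order $(x+\log M)/n$; as noted in [4], this form can also be extracted from the original argument.

Several ideas come from earlier work. Paying for the fluctuations with the gain at a midpoint is the idea of [6]. Applying strong convexity to the *empirical* risk, on a segment starting at $\hat f$, comes from Audibert's star algorithm [1], its analysis by Liang, Rakhlin and Sridharan [9], and the midpoint estimator of Kanade, Rebeschini and Vaškevičius [5]. Performing symmetrization and contraction inside a Laplace transform, and then passing to the vertices of a polytope, is the method of Lecué and Rigollet [7] for $Q$-aggregation. These papers study other estimators. Our contribution is to combine their devices, along the balls centered at the best element of $F$, into a short proof for the procedure of [6] itself. Variants of that procedure are studied in [3,10].

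The proof of Theorem A in [6], adapted to density estimation in [2], uses nets on the sphere and concentration for vector-valued Rademacher sums. We keep the shape of the example but use a Walsh basis. The empirical minimizer then either has a large risk for a trivial reason, or is an unconstrained least squares estimator. An inactive constraint also appears in a different lower bound of Vaškevičius and Zhivotovskiy [12].

Section 2 describes the two arguments and Sect. 3 contains the probabilistic estimates. Theorem B is proved in Sect. 4 and Theorem A in Sect. 5.

As for notation, $\|\cdot\|$ is the norm of $L_2(\mu)$. We write $P$ for integration with respect to $\nu$, and $P_n$ and $Q_n$ for the averages over $D_1$ and $D_2$. We fix a minimizer $f^*$ of $R$ in $F$ and set
$$\mathcal L_h(X,Y)=\ell(h(X),Y)-\ell(f^*(X),Y).$$
Finally, $(\varepsilon_i)$ are independent symmetric signs, independent of all other variables.

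## 2 The geometry behind the proofs

Let $d$ be the largest empirical distance from $\hat f$ to an element of $\hat F_1$, and suppose for this discussion that $d\ge\alpha$. By (1.1), the empirical risk of the farthest element exceeds that of $\hat f$ by at most $C_1\alpha d$. Strong convexity saves a multiple of $d^2$ at the midpoint of the two. Thus, for every sample, $\operatorname{conv}(\hat F_1)$ contains a function $g$ with
$$P_n\mathcal L_g\le C_1\alpha d-\kappa d^2,$$
where $\kappa$ measures the convexity of the loss.

Probability is needed only to show that $P\mathcal L_h$, $P_n\mathcal L_h$ and $Q_n\mathcal L_h$ agree up to $O(\alpha d)$ on $\operatorname{conv}(\hat F_1)$. The excess risk of $\tilde f$ is then at most $O(\alpha d)-\kappa d^2$, and this is at most a multiple of $\alpha^2$ whatever the value of $d$.

The lower bound rests on another simple fact. The symmetric convex hull of an orthonormal basis of an $m$-dimensional space contains a ball of squared radius $1/m$. Unconstrained least squares in that space typically has squared error of order $m/n$, and inside the ball the constraint has no effect. One therefore expects an error of order at least $\min\{1/m,m/n\}$, which equals $1/\sqrt n$ when $m=\sqrt n$.

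## 3 Preliminary estimates

The first lemma is a form of the contraction principle of Ledoux and Talagrand [8, Theorem 4.12]. We include a proof that avoids case analysis.

**Lemma 3.1** *Let $u_i,v_i$, $1\le i\le n$, be bounded real functions on a set $T$ such that*
$$|u_i(t)|\le|v_i(t)|\quad\text{and}\quad|u_i(t)-u_i(t')|\le|v_i(t)-v_i(t')|\qquad(t,t'\in T).$$
*Then*
$$\mathbb E\exp\Big(\sup_{t\in T}\sum_{i=1}^n\varepsilon_iu_i(t)\Big)\le\mathbb E\exp\Big(\sup_{t\in T}\sum_{i=1}^n\varepsilon_iv_i(t)\Big).$$

*Proof* Replace $u_i$ by $v_i$ one index at a time, conditioning on the other signs. It suffices to show, for a bounded function $a$ on $T$, that
$$e^p+e^q,\qquad\text{where }p=\sup_T(a+u),\quad q=\sup_T(a-u),$$
does not decrease when $u=u_i$ is replaced by $u=v_i$. By the hypotheses, neither of the numbers
$$A=\max\{p,q\}=\sup_t\big(a(t)+|u(t)|\big),\qquad B=p+q=\sup_{t,t'}\big(a(t)+a(t')+|u(t)-u(t')|\big)$$
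decreases. Now $e^p+e^q=e^A+e^{B-A}$, which is increasing in $A$ on $A\ge B/2$ and is increasing in $B$. Raising first $A$ and then $B$ gives the claim. □

For $f\in F$ and $r>0$, put
$$r_f=\max\{\|f-f^*\|,\,2b\alpha\},\qquad F_r=\{f\in F:r_f\le r\},\qquad K=\sqrt{2+8b^2}.$$
The sets $F_r$ are deterministic, and there are at most $M$ distinct nonempty ones. We can therefore control all their convex hulls at once.

**Lemma 3.2** *Let $M\ge2$ and $x\ge\log2$, and suppose that $\ell(\cdot,y)$ is $L$-Lipschitz on $[-b,b]$ for every $|y|\le b$.*

(i) *With probability at least $1-e^{-3x}$, for every $r\in\{r_f:f\in F\}$ and every $h\in\operatorname{conv}(F_r)$,*
$$|(P-P_n)\mathcal L_h|\le8L\alpha r.\tag{3.1}$$

(ii) *With probability at least $1-e^{-x}$, for every $f\in F$,*
$$r_f\le K\max\{\|f-f^*\|_n,\alpha\}.\tag{3.2}$$

*Proof* (i) Fix $r$, and for $h\in\operatorname{conv}(F_r)$ define
$$u_h=\frac{\alpha}{Lr}\,\mathcal L_h,\qquad v_h(X,Y)=\frac\alpha r\,(h-f^*)(X).$$
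The Lipschitz condition gives $|u_h|\le|v_h|$ and $|u_h-u_{h'}|\le|v_h-v_{h'}|$ pointwise. Let $(Z_i')$ be an independent copy of $D_1$. For either choice of sign, with suprema over $\operatorname{conv}(F_r)$,
$$
\begin{aligned}
\mathbb E\exp\Big(\frac n2\sup_h\,\pm(P-P_n)u_h\Big)
&\le\mathbb E\exp\Big(\frac12\sup_h\sum_{i=1}^n\varepsilon_i\big(u_h(Z_i')-u_h(Z_i)\big)\Big)\\
&\le\mathbb E\exp\Big(\sup_h\sum_{i=1}^n\varepsilon_iu_h(Z_i)\Big)\\
&\le\mathbb E\exp\Big(\sup_h\sum_{i=1}^n\varepsilon_iv_h(Z_i)\Big)\\
&\le\sum_{f\in F_r}(P\cosh v_f)^n.
\end{aligned}
$$
The first step is Jensen's inequality in $(Z_i')$, together with the exchangeability of $Z_i$ and $Z_i'$. The second splits the supremum into two identically distributed ones and applies the Cauchy–Schwarz inequality. The third is Lemma 3.1, conditionally on the sample. The fourth holds because an affine function of $h$ attains its maximum at an element of $F_r$.

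For $f\in F_r$ we have $|v_f|\le2b\alpha/r\le1$ and $Pv_f^2\le\alpha^2$. Since $\cosh t\le1+t^2$ on $[-1,1]$, the last sum is at most $Me^{n\alpha^2}$. By Markov's inequality,
$$\Pr\Big(\sup_h|(P-P_n)u_h|>8\alpha^2\Big)\le2Me^{-3n\alpha^2}.$$
Summing over the values of $r$, we find that (3.1) fails with probability at most $2M^2e^{-3n\alpha^2}=2e^{-3x}/M\le e^{-3x}$.

(ii) The function $W=(f-f^*)^2/(4b^2)$ takes values in $[0,1]$, where $e^{-w}\le1-w/2$. Hence $\mathbb E\exp(-nP_nW)\le\exp(-nPW/2)$. By Markov's inequality, $PW\le2P_nW+2\alpha^2$ outside an event of probability at most $e^{-n\alpha^2}=e^{-x}/M$. So with probability at least $1-e^{-x}$, every $f\in F$ satisfies
$$r_f^2\le2\|f-f^*\|_n^2+8b^2\alpha^2,$$
which implies (3.2). □

## 4 Optimality of the procedure

**Assumption 4.1** There are $L,\kappa>0$ such that for all $s,t,y\in[-b,b]$,
$$|\ell(s,y)-\ell(t,y)|\le L|s-t|,\qquad \ell\Big(\frac{s+t}2,y\Big)\le\frac{\ell(s,y)+\ell(t,y)}2-\kappa(s-t)^2.$$

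This covers every loss allowed in [6]. It is assumed there that $\ell$ is Lipschitz on $[-b,b]^2$ and that, for some convex $\phi$ and all $U,V\in L_2(\nu)$,
$$P\ell(U,V)=P\phi(U-V),\qquad \frac{P\phi(U)+P\phi(V)}2-P\phi\Big(\frac{U+V}2\Big)\ge c_\phi P(U-V)^2.$$
Taking $U$ and $V$ constant gives Assumption 4.1 with $L=\|\ell\|_{\rm lip}$ and $\kappa=c_\phi$. For the squared loss one may take $L=4b$ and $\kappa=1/4$.

**Theorem 4.2** *Let Assumption 4.1 hold and let $C_1\ge8KL$, where $K=\sqrt{2+8b^2}$. For every $x>0$, with probability at least $1-2e^{-x}$,*
$$R(\tilde f)\le\min_{f\in F}R(f)+\Big(7C_1+\frac{13C_1^2}{\kappa}\Big)\frac{x+\log M}{n}.$$

Theorem B follows, because it is trivial for $M=1$, and $x+\log M\le(1+x)(\log M)/\log2$ for $M\ge2$.

*Proof* We may assume that $M\ge2$ and $x\ge\log2$, since otherwise there is nothing to prove. By Lemma 3.2, outside an event of probability at most $2e^{-3x}+e^{-x}\le\frac32e^{-x}$, inequality (3.1) holds for both $P_n$ and $Q_n$, and (3.2) holds. Fix such a sample.

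Since $P\mathcal L_{\hat f}\ge0$, inequalities (3.1) and (3.2) give
$$R_n(f^*)-R_n(\hat f)\le(P-P_n)\mathcal L_{\hat f}\le8L\alpha r_{\hat f}\le C_1\alpha\max\{\|f^*-\hat f\|_n,\alpha\}.\tag{4.1}$$
Thus $f^*\in\hat F_1$.

Choose $f_1\in\hat F_1$ that maximizes $\|f_1-\hat f\|_n$, and set
$$d=\|f_1-\hat f\|_n,\qquad g=\frac{\hat f+f_1}2,\qquad\Delta=C_1\alpha(d+\alpha).$$
Every $f\in\hat F_1$ satisfies $\|f-f^*\|_n\le2d$. By (3.2), the number $r=\max_{f\in\hat F_1}r_f$ is therefore at most $2K(d+\alpha)$. As $\hat F_1\subset F_r$, (3.1) yields
$$|(P-P_n)\mathcal L_h|\le2\Delta\quad\text{and}\quad|(P-Q_n)\mathcal L_h|\le2\Delta\qquad\text{for all }h\in\operatorname{conv}(\hat F_1).\tag{4.2}$$
Next, by the minimality of $\hat f$, strong convexity and (1.1),
$$P_n\mathcal L_g\le R_n(g)-R_n(\hat f)\le\frac{R_n(f_1)-R_n(\hat f)}2-\kappa d^2\le\Delta-\kappa d^2.$$
Finally, $Q_n\mathcal L_{\tilde f}\le Q_n\mathcal L_g$ by the definition of $\tilde f$. Three applications of (4.2) give
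$$P\mathcal L_{\tilde f}\le Q_n\mathcal L_g+2\Delta\le P_n\mathcal L_g+6\Delta\le7C_1\alpha^2+\big(7C_1\alpha d-\kappa d^2\big).$$
The expression in parentheses is at most $49C_1^2\alpha^2/(4\kappa)$ for every $d$. □

The following remarks are not needed for the proof.

*Remark 4.3* The independence of $D_1$ and $D_2$ was never used, so the theorem also holds when both steps use the same sample. It holds as well if the second minimization is over any subset of $\operatorname{conv}(\hat F_1)$ that contains $g$. This includes the unions of segments considered in [3].

*Remark 4.4* The value $C_1=4L(1+9b)$ is mentioned in [6] without a computation. It satisfies our condition when $b\ge1/4$. To cover it for every $b$, we sharpen (4.1) using the probability $e^{-x}/2$ left over in the proof.

For $f\in F$, the function $W=\alpha\mathcal L_f/(Lr_f)$ satisfies $|W|\le1$, $PW\ge0$ and $PW^2\le\alpha^2$. Hence $Pe^{-W}\le1-PW+PW^2\le e^{\alpha^2}$. By Markov's inequality, $-P_n\mathcal L_f\le\frac52L\alpha r_f$ for all $f\in F$, outside an event of probability at most $Me^{-3n\alpha^2/2}\le e^{-x}/2$. Since $\frac52K\le4(1+2b)$, we obtain $f^*\in\hat F_1$ whenever $C_1\ge4L(1+2b)$. The rest of the proof is unchanged, with $\max\{C_1,8KL\}$ in place of $C_1$ in $\Delta$ and in the conclusion.

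*Remark 4.5* Our constant depends on $\kappa$, as Theorem B of [6] permits. Theorem 4.2 there lists only $b$ and $\|\ell\|_{\rm lip}$, but the dependence on $c_\phi$ enters its proof and cannot be removed.

Indeed, let $F$ consist of the constants $\pm1$, let $Y\in\{-1,1\}$ have mean $n^{-1/2}$, and take $\ell(t,y)=|t-y|+(t-y)^2/(2n)$. The Lipschitz constants of these losses on $[-1,1]^2$ are bounded uniformly in $n$. For $|t|\le1$ and $y=\pm1$,
$$\ell(t,y)=1+\frac{1+t^2}{2n}-\Big(1+\frac1n\Big)ty.$$
If $P_nY<0$ and $Q_nY<0$, both empirical risks are increasing in $t$. Then $\tilde f=-1$, and its excess risk is at least $2/\sqrt n$. By the central limit theorem, the probability of this event tends to a limit greater than $0.025>2e^{-5}$.

## 5 The lower bound

*Proof of Theorem A.* Let $m$ be the power of $2$ with $\sqrt n/2<m\le\sqrt n$. Let $X$ be uniform on $[0,1)$, and divide $[0,1)$ into equal intervals $I_1,\dots,I_m$. Put $Y=1$ if $X$ lies in the left half of its interval, and $Y=-1$ otherwise. As in [6], the target is noiseless.

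Let $E$ be the space of functions that are constant on each $I_k$. It has an orthonormal basis $w_1,\dots,w_m$ with values in $\{-1,1\}$: the Walsh functions, which are the products of subsets of the first $\log_2m$ Rademacher functions. Take
$$F=\{0,\pm w_1,\dots,\pm w_m\},$$
and add functions $tw_1$ with $0<t<1$ until $|F|=\lceil3\sqrt n\rceil$. This does not change the convex hull. Since $R(h)=1+\|h\|^2$ for $h\in E$, the excess risk of $\hat h$ is $\|\hat h\|^2$.

Let $N_k$ be the number of sample points in $I_k$, let $S_k=\sum_{i:X_i\in I_k}Y_i$, and set
$$G=\{k:\ N_k\ge1,\ S_k^2\ge N_k/4\}.$$
We claim that $|G|\ge m/32$ implies $\|\hat h\|^2\ge2^{-13}/\sqrt n$.

This is clear if $\|\hat h\|^2\ge1/m$. Otherwise, by the Cauchy–Schwarz inequality, the Walsh coefficients of $\hat h$ have $\ell_1$ norm less than $1$. So $\hat h$ is an interior point of $\operatorname{conv}(F)$ in $E$, and by convexity it minimizes $R_n$ over all of $E$. It therefore equals $S_k/N_k$ on every $I_k$ with $N_k\ge1$. Using the Cauchy–Schwarz inequality again, and $\sum_kN_k=n$,
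$$\|\hat h\|^2\ge\frac1m\sum_{k\in G}\frac{S_k^2}{N_k^2}\ge\frac1{4m}\sum_{k\in G}\frac1{N_k}\ge\frac{|G|^2}{4mn}\ge\frac{m}{2^{12}n}\ge\frac{2^{-13}}{\sqrt n}.$$

It remains to estimate the probability that $|G|\ge m/32$. First, at least $m/2$ intervals are occupied with probability at least $1-2^{-m}$. This is trivial if $m=1$. If $m\ge2$, then $n\ge2m$, and the probability that some $m/2$ intervals contain the whole sample is at most $2^m2^{-n}\le2^{-m}$.

Now condition on the interval to which each $X_i$ belongs, and suppose that at least $m/2$ intervals are occupied. The $Y_i$ are still independent symmetric signs, so the $S_k$ are independent, with $\mathbb ES_k^2=N_k$ and $\mathbb ES_k^4\le3N_k^2$. If $N_k\ge1$, then
$$\tfrac34N_k\le\mathbb E\big(S_k^2\mathbf 1_{\{k\in G\}}\big)\le N_k\sqrt{3\Pr(k\in G)},$$
and so $\Pr(k\in G)\ge3/16$. Consequently,
$$\Pr(|G|<m/32)\le2^{m/32}\,\mathbb E2^{-|G|}\le2^{m/32}\Big(1-\frac3{32}\Big)^{m/2}\le e^{-m/64}.$$

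Put $q=e^{-1/64}$. Removing the conditioning,
$$\Pr(|G|\ge m/32)\ge(1-q^m)^2\ge1-(2q-q^2)^m.$$
The last inequality is equivalent to $q^m+(2-q)^m\ge2$, which holds by convexity. Since $2q-q^2<1$ and $m>\sqrt n/2$, the theorem holds with $c_1=-\frac12\log(2q-q^2)$ and $c_2=2^{-13}$. □
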